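\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\title{PAC Reinforcement Learning against Exact Equilibria\\ in Two-Player General-Sum Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that in every irreducible general-sum Markov game, two players can learn from one trajectory to earn at least the payoffs of an \emph{exact} equilibrium, up to $\epsilon$. Zehfroosh and Tanner introduced this probably approximately correct (\textsc{pac}) guarantee for games whose stage games have saddle points or global optima. Here nothing is assumed about the rewards or the discount factor $\gamma$. The learned policy is stationary, and the benchmark is a subgame-perfect equilibrium with a public signal and at most fifteen memory states. The sample complexity is $\widetilde O\big(|S||A^1||A^2|/(\epsilon^2\rho^3(1-\gamma)^9)\big)$, where $\rho$ measures irreducibility, and the exponents of $\epsilon$ and $\rho$ are optimal. A variant with a time-varying benchmark runs in polynomial time for fixed action sets. No finite bound exists for three players, for stationary benchmarks, or for approximating equilibrium payoffs from both sides.
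\end{abstract}

\section{Introduction}

Agents that learn together in an unknown environment need a standard against which to judge what they earn. For one agent the standard is the optimal value, and a \textsc{pac} algorithm falls more than $\epsilon$ short of it on only polynomially many steps \cite{SLL}. Zehfroosh and Tanner \cite{ZT} carried this requirement over to two-player Markov games: on all but $N$ steps, \emph{each} player should get at least its value in a Nash equilibrium of the true game, minus $\epsilon$. They call this the $\epsilon$-or-better Nash condition. Its difficulty depends on whether the players' interests coincide, conflict, or do some of both.

In \emph{fully cooperative} games the best equilibrium is the optimum of a Markov decision process (\textsc{mdp}) over joint actions, so single-agent bounds apply \cite{SLL,ZZJ}. In \emph{fully competitive} games all equilibria have the minimax value, and polynomial bounds are known both online \cite{BT} and with a simulator \cite{ZKBY}. In both cases the benchmark is a Lipschitz function of the model, which is why samples can locate it.

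In the \emph{mixed} setting this continuity is lost. Delayed Nash Q-learning \cite{ZT} recovers it by assuming, like Nash Q-learning \cite{HW}, that every stage game met during learning has a saddle point or a global optimum. Later work drops the assumption but changes the goal to small incentives to deviate \cite{LYBJ,SSM,SMB,DGZ}; see \cite{survey} for a recent account. Small incentives do not imply the $\epsilon$-or-better condition, since approximate equilibria can be far from all exact ones \cite{EY}. Generic regularity of stationary equilibria \cite{DE} gives no bound that is uniform over games. To our knowledge, no uniform sample bound for this condition has been available for unrestricted general-sum rewards.

This paper proves such a bound for all irreducible two-player games (Theorem~\ref{thm:pac}). The proof rests on a dichotomy. If one player's value is nearly the same in all approximate equilibria, the learner can guarantee that value and optimize for the other player. Otherwise each player cares which approximate equilibrium is played. Rare switches between them can then cancel the unknown incentive errors exactly, so the true game has an exact equilibrium that the learner can match (Theorem~\ref{thm:repair}).

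The setting differs from that of \cite{ZT} in two ways: the game is irreducible, and the benchmark may use memory driven by a public signal. Section~\ref{sec:lower} shows that neither irreducibility nor some enlargement of the stationary benchmark can be avoided. It also shows that two features of the formulation in \cite{ZT}, the two players and the words ``or better'', are both essential.

Several ingredients come from repeated games. Beno\^{\i}t and Krishna \cite{BK} use equilibria with distinct payoffs for each player as rewards and punishments. Adjusting continuation payoffs to keep a randomizing player indifferent is due to \cite{FM,FLM}. Those folk theorems, and their stochastic-game version \cite{Dutta}, need long horizons or patient players, whereas Theorem~\ref{thm:repair} holds for each fixed $\gamma$. The planning step is a discretized form of set-valued dynamic programming \cite{APS,MI}.

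\section{Technical Preliminaries}

A two-player Markov game $M$ consists of
\begin{center}
\begin{tabular}{ll}
$S$ & a finite set of states\\
$A=A^1\times A^2$ & a finite set of action profiles\\
$R=(R^1,R^2):S\times A\to[0,1]^2$ & mean rewards\\
$T:S\times A\times S\to[0,1]$ & transition probabilities\\
$\gamma\in(0,1)$ & the discount factor, with $H=1/(1-\gamma)$.
\end{tabular}
\end{center}
The players do not know $R$ or $T$. As in \cite{ZT}, both observe all states, actions and rewards. Realized rewards lie in $[0,1]$. Given $(s,a)$, the rewards and the next state are drawn independently of the past from a fixed law.

A \emph{policy} maps the observed history to a mixed action, and the players randomize independently. It is \emph{stationary} if it depends only on the current state. The value $v^i(s,\sigma)\in[0,H]$ of a policy profile $\sigma$ is the expected discounted reward of player $i$ from state $s$.

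\begin{definition}
Let the history include a public signal, drawn uniformly from $[0,1]$ after each step and independent of everything else. An \emph{exact equilibrium} is a profile from which no player can gain by deviating, after any history.
\end{definition}

This is subgame-perfect equilibrium with public randomization, as usual in repeated games. The learning algorithm will not use the signal. Every game has a stationary exact equilibrium \cite{Fink}.

\begin{definition}
Let $\tau_z$ be the first time $t\ge1$ with $s_t=z$. State $z$ is \emph{$\rho$-recurrent} if $\E[\gamma^{\tau_z}]\ge\rho$ for every initial state $s_0$ and every way of choosing action profiles. Write $L=1+\ln(1/\rho)$.
\end{definition}

A game is \emph{irreducible} if every deterministic stationary profile induces an irreducible chain. All its states are then $\rho$-recurrent for some $\rho>0$. If expected hitting times are at most $D$, Jensen's inequality allows $\rho=\gamma^D$. If all transition probabilities are at least $p$, one can take $\rho=\gamma p$.

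\section{A Sufficient Condition for Matching an Exact Equilibrium}

Let $v^i(s_t,\mathcal A_t)$ be the expected discounted reward of player $i$ from step $t$ on, given everything up to that step, when the players run algorithm $\mathcal A$.

\begin{definition}[cf.\ \cite{ZT}]\label{def:pac}
Step $t$ is a \emph{mistake} unless some exact equilibrium $\sigma$ of $M$ satisfies
\begin{equation}\label{eq:better}
v^i(s_t,\mathcal A_t)\ge v^i(s_t,\sigma)-\epsilon\qquad\text{for every player } i.
\end{equation}
An algorithm has \emph{sample complexity} $N$ on a class of games if, in each of them, it makes at most $N$ mistakes with probability at least $1-\delta$.
\end{definition}

The benchmark cannot be an arbitrary equilibrium, because two equilibria may favor different players by more than any play can reconcile. The lower bounds below allow $\sigma$ to vary with $t$, while Theorem~\ref{thm:pac}(i) provides one $\sigma$ for all $t$.

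\begin{definition}
A \emph{plan} is a finite set of nodes, with at least one node over each state. A node $x$ over state $s(x)$ specifies mixed actions $\pi^1(x),\pi^2(x)$, a \emph{promise} $w(x)\in[0,H]^2$, and a successor $x[a,s']$ over $s'$ for each $(a,s')$. For $f$ mapping nodes to $\mathbb R^2$, put
\[
Q^i_f(x,a^i)=\E_{a^{-i}\sim\pi^{-i}(x)}\Big[R^i(s(x),a)+\gamma\sum_{s'}T(s(x),a,s')f^i(x[a,s'])\Big].
\]
The plan is \emph{$\beta$-balanced} if, for all $x$ and $i$,
\begin{equation}\label{eq:bal}
Q^i_w(x,a^i)\le w^i(x)+\beta\ \text{ for all }a^i,\qquad
Q^i_w(x,a^i)\ge w^i(x)-\beta\ \text{ for }a^i\in\operatorname{supp}\pi^i(x).
\end{equation}
It is \emph{anchored} at $Z\subseteq S$ if each $z\in Z$ has exactly one node over it, also denoted $z$.
\end{definition}

A plan anchored at $S$ is a stationary profile. Let $v(x)\in\mathbb R^2$ be the true value of following a plan from $x$, and let $D^i(x,a^i)=Q^i_v(x,a^i)-v^i(x)$.

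\begin{lemma}\label{lem:plan}
In a $\beta$-balanced plan, $|v^i-w^i|\le H\beta$. Moreover $D^i\le2H\beta$ for all actions, $D^i\ge-2H\beta$ on the support of $\pi^i(x)$, and $D^i(x,\cdot)$ has mean zero under $\pi^i(x)$.
\end{lemma}
\begin{proof}In Appendix~\ref{app:plan}.\end{proof}

\begin{lemma}\label{lem:weights}
If $z$ is $\rho$-recurrent, there is $g:S\to[0,1]$ with $g(z)=1$ such that $G(s,a)=\gamma\sum_{s'}T(s,a,s')g(s')$ satisfies
\[
G(s,a)\ge\frac\rho3\ \text{ for all }(s,a),\qquad g(s)\le\Big(1-\frac1{HL}\Big)G(s,a)\ \text{ for all }s\ne z\text{ and }a.
\]
\end{lemma}
\begin{proof}In Appendix~\ref{app:weights}.\end{proof}

For a finite family $J$ of plans anchored at $Z$, the \emph{spread} of player $i$ is
\[
\Lambda_i=\max_{z\in Z}\ \max_{j,k\in J}\big(w^i_j(z)-w^i_k(z)\big).
\]
Let $z_i$ be a state that attains it. The first main result says that two large spreads produce an exact equilibrium, and that the promises alone identify a plan that matches it.

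\begin{theorem}\label{thm:repair}
Let every state of $Z$ be $\rho$-recurrent, let $\beta>0$, and let $J$ be a finite family of $\beta$-balanced plans anchored at $Z$. Label the players so that $\Lambda_1\ge\Lambda_2$, and suppose that
\[
\Lambda_2\ge 800H^2L\beta/\rho .
\]
Let $j^*\in J$ maximize $w_j^1(z_2)$. Then there is $b\in\mathbb R^2$ with $b^1,b^2\le32H^2\beta$ such that, for every node $x$ of $j^*$, the vector $v_{j^*}(x)+b$ is the value at $s(x)$ of an exact equilibrium. If the plans are stationary, one equilibrium with at most fifteen memory states serves all $x$.
\end{theorem}

\begin{proof}
Put $\xi=2H\beta$ and $\lambda_i=4\xi/\Lambda_i$. The hypothesis gives
\begin{equation}\label{eq:small}
\lambda_1\le\lambda_2\le\frac{\rho}{100HL},\qquad \xi\le\frac{\Lambda_2}{400}.
\end{equation}

\emph{Step 1: the effect of a switch.} For each $i$, fix two plans with the highest and the lowest promise $w^i(z_i)$. For $j\in J$, let $j(i)$ be one of the two whose promise differs from $w^i_j(z_i)$ by at least $\Lambda_i/2$. Define vectors $b_j,d_{j,i}\in\mathbb R^2$ by the linear system
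\begin{equation}\label{eq:system}
d_{j,i}=v_{j(i)}(z_i)+b_{j(i)}-v_j(z_i)-b_j,\qquad b_j=H(\lambda_1d_{j,1}+\lambda_2d_{j,2}).
\end{equation}
In each coordinate $\ell$, this is a fixed-point equation for $(b_j^\ell)_j$ with contraction factor $2H(\lambda_1+\lambda_2)\le1/25$. It therefore has a unique solution. By Lemma~\ref{lem:plan}, $B=\max_j|b^\ell_j|$ satisfies $B\le(\Lambda_\ell+\xi+2B)/50$, so $B\le\Lambda_\ell/40$. Hence
\begin{equation}\label{eq:d}
|d^\ell_{j,i}|\le2\Lambda_\ell,\qquad |d^i_{j,i}|\ge\frac{\Lambda_i}2-\xi-\frac{\Lambda_i}{20}\ge\frac{\Lambda_i}4 .
\end{equation}

\emph{Step 2: the equilibrium.} At a node $x$ of plan $j$, define
\[
e^i(x,a^i)=-\max\{D^i(x,a^i),-\xi\},\qquad u_i(x,a^i)=\lambda_i+\frac{e^i(x,a^i)}{d^i_{j,i}} .
\]
By Lemma~\ref{lem:plan}, $|e^i|\le\xi$, and $D^i+e^i\le0$ with equality on the support of $\pi^i(x)$. In particular $e^i$ has mean zero. By \eqref{eq:d}, $u_i\in[0,2\lambda_i]$, and its mean under $\pi^i(x)$ is $\lambda_i$ at every node.

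Let $g_i,G_i$ be given by Lemma~\ref{lem:weights} for $z_i$. The equilibrium keeps a memory $(j,x,n)$, where $n\in\{0,1,2\}$. A value $n=i\neq0$ means that a switch is pending at $z_i$, and it occurs only when $s(x)\ne z_i$. In state $s=s(x)$ the players use $\pi^1(x),\pi^2(x)$. After any action profile $a$, the public signal selects $n'=i\in\{1,2\}$ with probability
\[
p_i=\frac{\mathbf 1[n=i]\,g_i(s)+u_i(x,a^i)}{G_i(s,a)},
\]
and selects $n'=0$ otherwise. This is possible because $p_i\ge0$ and, by \eqref{eq:small},
\[
p_1+p_2\le1-\frac1{HL}+\frac{6(\lambda_1+\lambda_2)}\rho\le1 .
\]
If $n'=i\ne0$ and the next state $s'$ is $z_i$, the memory becomes $(j(i),z_i,0)$. Otherwise it becomes $(j,x[a,s'],n')$.

\emph{Step 3: verification.} The candidate value is
\[
Y(j,x,n)=v_j(x)+b_j+\sum_{i}\mathbf 1[n=i]\,g_i(s(x))\,d_{j,i}.
\]
Since $g_i(z_i)=1$, this formula evaluated at $(j,z_i,i)$ equals $Y(j(i),z_i,0)$ by \eqref{eq:system}. The plans are anchored at $z_i$, so the value $Y'$ of the next memory is always the formula evaluated at $(j,x[a,s'],n')$. As $n'$ and $s'$ are independent given $a$,
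\[
\gamma\,\E[Y'\mid a]=\gamma\sum_{s'}T(s,a,s')v_j(x[a,s'])+\gamma b_j+\sum_i p_iG_i(s,a)\,d_{j,i}.
\]
The factors $G_i(s,a)$ cancel the denominators of the $p_i$. Add $R(s,a)$, take coordinate $\ell$, and average over the opponent's action. The opponent's $u$ is replaced by its mean, and $\lambda_1d_{j,1}+\lambda_2d_{j,2}=(1-\gamma)b_j$. Therefore
\[
\E\big[R^\ell(s,a)+\gamma (Y')^\ell\mid a^\ell\big]=Y^\ell(j,x,n)+D^\ell(x,a^\ell)+e^\ell(x,a^\ell)\le Y^\ell(j,x,n),
\]
with equality on the support of $\pi^\ell(x)$. Since $Y$ is bounded, iteration shows that, from every memory, following the profile yields $Y^\ell$ and no deviation yields more. Starting from $(j^*,x,0)$ thus gives an exact equilibrium of value $v_{j^*}(x)+b_{j^*}$. It uses only $j^*$ and the four extreme plans, so $(j,n)$ takes at most fifteen values.

\emph{Step 4: the bound on $b=b_{j^*}$.} For player 2, \eqref{eq:system} and \eqref{eq:d} give $b^2\le4H\lambda_2\Lambda_2=16H\xi$.

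For player 1, put $y_j=v^1_j(z_2)+b^1_j$ and $c=8H\xi$. Then
\begin{equation}\label{eq:max}
b^1_j\le c+H\lambda_2\,(y_{j(2)}-y_j)\qquad\text{for all }j.
\end{equation}
At a maximizer $k$ of $y$, this gives $b^1_k\le c$. By the choice of $j^*$ and Lemma~\ref{lem:plan},
\[
\max_jy_j\le v^1_k(z_2)+c\le v^1_{j^*}(z_2)+\xi+c .
\]
So \eqref{eq:max} at $j^*$ yields $b^1\le c+H\lambda_2(\xi+c-b^1)$, which forces $b^1\le c+\xi\le9H\xi$. Both bounds are at most $32H^2\beta$.
\end{proof}

The switching probabilities depend on the true game, so a learner cannot compute them. It does not have to: it follows $j^*$ and never switches.

\section{Anchored Nash Learning Algorithm}

Both players run Algorithm~\ref{alg} and break ties by a common rule. They see the same data, so they reach the same decisions. The parameters are
\[
\Lambda=\frac{\epsilon}{4H},\qquad \eta=\frac{\rho\Lambda}{5600H^2L},\qquad
m=\Big\lceil\frac{8H^2}{\eta^2}\Big(|S|+\ln\frac{10|S||A|}\delta\Big)\Big\rceil .
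\]
The algorithm uses the following objects.
\begin{itemize}
\item $\widehat M=(\widehat R,\widehat T)$ is the empirical game built from the first $m$ observations of each $(s,a)$.
\item $\mathcal Z$ is a family of anchor sets. It is either $\{S\}$ or the family of all sets of one or two states.
\item $\Gamma$ is the set of points of $[0,H]^2$ whose coordinates are multiples of $\eta$. A \emph{grid profile} is a pair of mixed actions whose probabilities are multiples of $1/K$, where $K=\lceil H(|A^1|+|A^2|)/\eta\rceil$.
\item $\textsc{Prune}(Z,c)$, for $c\in\Gamma^Z$, looks for a plan with promises $c$ at the anchors. It starts from $W(z)=\{c_z\}$ for $z\in Z$ and $W(s)=\Gamma$ elsewhere. A point $w\in W(s)$ is \emph{supported} if some grid profile and some choices $w_{a,s'}\in W(s')$ satisfy \eqref{eq:bal} with $\beta=5\eta$. In this test, $\widehat M$ replaces $M$, and each term $\gamma\widehat T(s,a,s')w_{a,s'}$ is rounded down, coordinatewise, to a multiple of $\eta/|S|$. Unsupported points are deleted until none remain. The procedure fails if some $W(s)$ becomes empty. Otherwise it returns the plan whose nodes are the surviving pairs $(s,w)$, with their supporting choices.
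\item $J_Z$ is the family of plans returned as $c$ ranges over $\Gamma^Z$. The set $Z$ \emph{pins} a player if that player's spread in $J_Z$ is less than $\Lambda$.
\end{itemize}

\begin{algorithm}[ht]
\caption{Anchored Nash Learning}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs}: $S,A^1,A^2,\gamma,\rho,\epsilon,\delta,\mathcal Z$
\State play uniformly random actions until every $(s,a)$ has occurred $m$ times
\State form $\widehat M$ and compute $J_Z$ for every $Z\in\mathcal Z$
\If{some $Z\in\mathcal Z$ pins neither player}
\State select $j^*\in J_Z$ as in Theorem~\ref{thm:repair}
\State follow $j^*$ forever, starting from a node over the current state
\Else
\State label the players so that the sets pinning player 2 cover $S$
\State for each $s$, set $U(s)\gets w^2_j(s)$, for some $Z\ni s$ that pins player 2 and some $j\in J_Z$
\State $C(s)\gets$ the grid profiles under which
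\Statex \hfil $\E\big[\widehat R^2(s,a)+\gamma\sum_{s'}\widehat T(s,a,s')U(s')\big]\ge U(s)-2\Lambda-4\eta$
\State follow forever an $\eta$-optimal deterministic stationary policy of the \textsc{mdp} with rewards $\widehat R^1$, transitions $\widehat T$ and action sets $C(s)$
\EndIf
\end{algorithmic}
\end{algorithm}

If an inaccurate $\widehat M$ leaves some instruction undefined, the players act arbitrarily.

\section{PAC Properties of Anchored Nash Learning}

The only assumption concerns the transitions.

\begin{assumption}\label{as}
Every state of $M$ is $\rho$-recurrent, for a known $\rho>0$.
\end{assumption}

\begin{definition}
$\widehat M$ is \emph{accurate} if $|\widehat R^i(s,a)-R^i(s,a)|+H\|\widehat T(s,a,\cdot)-T(s,a,\cdot)\|_1\le\eta$ for all $s,a,i$.
\end{definition}

Exploration is short and produces an accurate model:
\begin{lemma}\label{lem:explore}
Under Assumption~\ref{as}, with probability at least $1-\delta$, line 2 ends within $O(m|A|HL/\rho)$ steps and $\widehat M$ is accurate.
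\end{lemma}
\begin{proof}In Appendix~\ref{app:explore}.\end{proof}

Pruning returns only balanced plans, and it misses no stationary equilibrium of the true game:
\begin{lemma}\label{lem:prune}
Let $\widehat M$ be accurate. Every plan in $J_Z$ is anchored at $Z$ and is $7\eta$-balanced in $M$. If $v_*$ is the value of a stationary exact equilibrium of $M$, then some $j\in J_Z$ has $|w^i_j(z)-v^i_*(z)|\le\eta$ for all $z\in Z$ and $i$. For fixed action sets, one call of \textsc{Prune} takes $\operatorname{poly}(|S|,H/\eta)$ arithmetic operations.
\end{lemma}
\begin{proof}In Appendix~\ref{app:prune}.\end{proof}

The second branch matches all stationary equilibria at once:
\begin{lemma}\label{lem:pinned}
Let $\widehat M$ be accurate, and suppose that every $Z\in\mathcal Z$ pins a player. Then lines 8--11 are well defined, and their stationary profile $\pi$ satisfies $v^i(s,\pi)\ge v^i_*(s)-\epsilon$ for all $s$, both players, and the value $v_*$ of every stationary exact equilibrium.
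\end{lemma}
\begin{proof}In Appendix~\ref{app:pinned}.\end{proof}

\begin{theorem}\label{thm:pac}
Let $M$ be any two-player Markov game satisfying Assumption~\ref{as}, and let $\epsilon\in(0,H]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm~\ref{alg} makes no mistake after step
\[
N=O\left(\frac{|A^1||A^2|\,\big(|S|+\ln(|A|/\delta)\big)\,L^3}{\epsilon^2\rho^3(1-\gamma)^9}\right).
\]
\begin{enumerate}
\item[(i)] If $\mathcal Z=\{S\}$, then on the same event the players follow a stationary profile $\pi$ after step $N$. A single exact equilibrium $\sigma$, with at most fifteen memory states, satisfies $v^i(s,\pi)\ge v^i(s,\sigma)-\epsilon$ for all $s$ and $i$.
\item[(ii)] If $\mathcal Z$ consists of the sets of one or two states and the action sets are fixed, each step takes $\operatorname{poly}(|S|,H,1/\epsilon,1/\rho,\ln(1/\delta))$ arithmetic operations.
\end{enumerate}
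\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem:explore}. Substituting $m$ and $\eta$ shows that exploration ends by step $N$.

If every $Z$ pins a player, Lemma~\ref{lem:pinned} gives \eqref{eq:better} at all later steps, with any stationary exact equilibrium as $\sigma$.

Otherwise some $J_Z$ has both spreads at least $\Lambda=800H^2L(7\eta)/\rho$. By Lemma~\ref{lem:prune}, Theorem~\ref{thm:repair} applies with $\beta=7\eta$. At each later step the algorithm is at a node $x$ of $j^*$, and its value is $v_{j^*}(x)$. An exact equilibrium has value $v_{j^*}(x)+b$ there, with $b^i\le224H^2\eta\le\epsilon$. This is \eqref{eq:better}.

Plans anchored at $S$ are stationary, so (i) follows from the last sentence of Theorem~\ref{thm:repair}. In (ii) there are at most $|S|^2|\Gamma|^2$ calls of \textsc{Prune}, and line 11 is solved by value iteration over polynomially many grid profiles.
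\end{proof}

In (i) the planning time is exponential in $|S|$. In (ii) the play and the benchmark may depend on the history. This lets the algorithm avoid computing approximate stationary equilibria, which is PPAD-hard even with two actions per player \cite{DGZ,FKPP}.

With a simulator, a guarantee from the initial state requires only that state to recur. This covers tasks that reset after each episode.

\begin{corollary}
Suppose only that $s_0$ is $\rho$-recurrent. From $m$ independent samples of each $(s,a)$ one can compute, with probability at least $1-\delta$, a plan with two properties. Its value at $s_0$ is at least that of an exact equilibrium minus $\epsilon$ for both players, and no deviation from it gains more than $\epsilon$ after any history. For fixed action sets the computation takes polynomial time.
\end{corollary}

\begin{proof}
The model is accurate with probability at least $1-\delta$ by Appendix~\ref{app:explore}. Take $Z=\{s_0\}$, label the players so that $\Lambda_1\ge\Lambda_2$, and choose $j^*\in J_Z$ maximizing $w^1(s_0)$. If $\Lambda_2\ge\Lambda$, apply Theorem~\ref{thm:repair}. Otherwise Lemmas~\ref{lem:plan} and \ref{lem:prune} give $v^i_{j^*}(s_0)\ge v^i_*(s_0)-\Lambda-\eta-7H\eta\ge v^i_*(s_0)-\epsilon$ for both players. Finally, iterating \eqref{eq:bal} bounds the value of any deviation by $w^i+7H\eta\le v^i+14H\eta$.
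\end{proof}

\section{Lower Bounds}\label{sec:lower}

Throughout this section $\gamma=1/100$, $\delta=1/3$, rewards are deterministic, and play starts in state $0$. Each example is a pair of games $M_+,M_-$ that differ only in the transitions out of one state $s^\circ$, through the sign of a parameter $\zeta$. In each example state $0$ is visited infinitely often under any play.

\begin{lemma}\label{lem:test}
Suppose that:
\begin{enumerate}
\item[(a)] for every action profile, the relative entropy of the transition law at $s^\circ$ in $M_+$ from that in $M_-$ is at most $I$;
\item[(b)] under any play in $M_+$, an excursion from state $0$ contains at most $\nu$ visits to $s^\circ$ in expectation;
\item[(c)] there are action profiles $a_+\ne a_-$ such that, in $M_\pm$, a step at state $0$ is a mistake unless $a_\pm$ is played with conditional probability above $1/2$.
\end{enumerate}
Then any sample complexity $N$ on $\{M_+,M_-\}$ satisfies $(2N+1)\nu I\ge2/9$.
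\end{lemma}
\begin{proof}In Appendix~\ref{app:test}.\end{proof}

At a \emph{contest with prize $\Delta$}, each player either claims or yields. A player receives $\Delta$ if it claims and the other yields, and receives $0$ otherwise. Below, $n$ denotes the number of claims.

Fix $\epsilon\le1/100$ and a small $\rho$. Put
\[
q=\lceil\log_2(1/\rho)\rceil,\qquad \kappa=100(q+5)\rho\le\tfrac1{100},\qquad \Delta=10\epsilon,\qquad \zeta=\pm5\kappa\Delta .
\]
The \emph{chain game} has $q+5$ states. Its rewards are $1/2$ plus the entries in the table. At every step a \emph{leak} occurs with probability $\kappa$, and the next state is then uniform on $S$. Otherwise the table gives the next state.
\begin{center}
\begin{tabular}{lll}
state & reward & next state\\ \hline
$k\in\{0,\dots,q-1\}$ & contest with prize $\Delta$ & $k+1$ with probability $n/4$, else $h$\\
$h$ & $\Delta/2$ for each player & $0$\\
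$q$ & contest with prize $\Delta$ & $\ell_1$ with probability $\frac12+n\zeta$, else $\ell_2$\\
$\ell_i$, $i=1,2$ & $\frac12$ for player $i$, $-\frac12$ for the other & $r$\\
$r$ & $0$ & $r$
\end{tabular}
\end{center}
Every state is $\rho$-recurrent, because $\gamma\kappa/|S|=\rho$.

\begin{lemma}\label{lem:chain}
The two chain games satisfy the hypotheses of Lemma~\ref{lem:test} with $s^\circ=q$, $I=O(\zeta^2)$ and $\nu=4\kappa(|S|+1)$.
\end{lemma}
\begin{proof}In Appendix~\ref{app:chain}.\end{proof}

\begin{theorem}
Let $\epsilon\le1/100$ and let $\rho$ be sufficiently small. On two-player games with two actions per player and $O(L)$ states, all of them $\rho$-recurrent, every algorithm has sample complexity $\Omega\big(1/(\epsilon^2\rho^3L^4)\big)$.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:test} and \ref{lem:chain}, using $\nu I=O(\kappa^3|S|\epsilon^2)=O(\epsilon^2\rho^3L^4)$.
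\end{proof}

Thus the exponents of $\epsilon$ and $\rho$ in Theorem~\ref{thm:pac} are optimal. Since $|S|=O(L)$ here, no bound polynomial in the usual \textsc{pac} parameters holds once Assumption~\ref{as} is dropped. The other restrictions are needed even when $\rho$ is constant.

\begin{theorem}
Let $\epsilon=1/4$. Consider games with three states, all $10^{-5}$-recurrent, and at most two actions per player. No algorithm has finite sample complexity on this class in any of these variants of Definition~\ref{def:pac}:
\begin{enumerate}
\item[(i)] there are two players, and $\sigma$ must be stationary;
\item[(ii)] there are three players;
\item[(iii)] there are two players, and \eqref{eq:better} is replaced by $|v^i(s_t,\mathcal A_t)-v^i(s_t,\sigma)|\le\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
State $0$ leads to $\ell_1$ or $\ell_2$, and both of these lead back to $0$. Let $0<|\zeta|\le1/10$. In each game below $\ell_1$ has probability between $0.3$ and $0.7$, so all states are $0.3\gamma^2$-recurrent. Rewards after the current step are worth at most $1/99$.

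(i) State $0$ is a contest with prize $1$ and leads to $\ell_1$ with probability $\frac12+n\zeta$. State $\ell_i$ pays $1$ to player $i$ and $0$ to the other. Under a stationary profile, each claim adds $\gamma\zeta$ to the continuation value of player 1 and subtracts it from that of player 2. If $\zeta>0$, player 1 strictly prefers to claim, and player 2 then strictly prefers to yield. If $\zeta<0$ the roles are reversed. The winner's value is at least $1$. To avoid a mistake, the algorithm must therefore award that player the prize with probability at least $1-\frac14-\frac1{99}>\frac12$.

(ii) Only player 3 has a choice. At state $0$ it names player 1 or player 2, who receives $1$. The probability of $\ell_1$ is $\frac12+\zeta$ if it names player 1, and $\frac12$ otherwise. State $\ell_1$ pays $1$ to player 3, and all other rewards are zero. In every exact equilibrium, player 3 names player 1 if $\zeta>0$ and player 2 if $\zeta<0$. As in (i), the algorithm must name the same player with probability above $1/2$.

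(iii) Delete player 2 from the game in (ii), keeping both actions. The equilibrium value of player 1 at state $0$ is at least $1$ if $\zeta>0$, and is $0$ if $\zeta<0$. Matching it to within $1/4$ again requires the equilibrium action with probability above $1/2$.

In each case Lemma~\ref{lem:test} applies with $s^\circ=0$, $\nu=1$ and $I=O(\zeta^2)$. Letting $\zeta\to0$ excludes every finite $N$.
\end{proof}

\section{Conclusion}

In irreducible two-player Markov games, learning to do as well as an exact equilibrium requires no structure in the rewards. Either one player's equilibrium value can be estimated, or the ambiguity in both values is enough to sustain an exact equilibrium that the learner can match. The resulting bound is optimal in $\epsilon$ and $\rho$ up to logarithms. Its dependence on the horizon and on the numbers of states and actions is not claimed to be optimal. It remains open whether the benchmark can do without the public signal, and whether a single benchmark for all steps can be matched in polynomial time.

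\appendix

\section{Proof of Lemma~\ref{lem:plan}}\label{app:plan}
Averaging \eqref{eq:bal} over $\pi^i(x)$ shows that $w^i$ satisfies the Bellman equation of the plan with error at most $\beta$. Hence $|v^i-w^i|\le H\beta$. Replacing $w$ by $v$ in \eqref{eq:bal} raises the tolerance to $\beta+(1+\gamma)H\beta=2H\beta$. The statement that $D^i$ has mean zero is the Bellman equation for $v^i$.

\section{Proof of Lemma~\ref{lem:weights}}\label{app:weights}
Put $\tilde\gamma=\gamma^{1+1/L}$. Set $g(z)=1$. For $s\ne z$, let $g(s)$ be the minimum of $\E[\tilde\gamma^{\tau_z}]$ from $s$ over all ways of choosing action profiles. The Bellman equation of this \textsc{mdp} gives $g(s)\le\gamma^{1/L}G(s,a)$ for $s\neq z$. By concavity, $\gamma^{1/L}\le1-(1-\gamma)/L$, which proves the second claim.

For any $(s,a)$, the number $\gamma^{1/L}G(s,a)$ equals $\E[\tilde\gamma^{\tau_z}]$ when $a$ is followed by minimizing play. By Jensen's inequality it is at least $\rho^{1+1/L}\ge\rho/e\ge\rho/3$.

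\section{Proof of Lemma~\ref{lem:explore}}\label{app:explore}
The first $m$ outcomes of each $(s,a)$ are independent draws from its law. Hoeffding's inequality and a union bound over subsets of $S$ give, for each pair,
\[
\Pr\Big(\|\widehat T-T\|_1>\frac\eta{2H}\Big)\le2^{|S|}e^{-m\eta^2/(8H^2)},\qquad
\Pr\Big(|\widehat R^i-R^i|>\frac\eta2\Big)\le2e^{-m\eta^2/2}.
\]
Summing over pairs and players shows that $\widehat M$ is accurate with probability at least $1-\delta/2$.

Let $t_0=\lceil H\ln(2/\rho)\rceil$. Since $\rho\le\Pr(\tau_z\le t_0)+\gamma^{t_0}$, each state $z$ is reached within $t_0$ steps with probability at least $\rho/2$. So, whatever the past, a block of $t_0+1$ exploration steps contains a given pair $(z,a)$ with probability at least $\rho/(2|A|)$. By a Chernoff bound, $\lceil4m|A|/\rho\rceil$ blocks contain it fewer than $m$ times with probability at most $e^{-m/4}\le\delta/(2|S||A|)$. A union bound over pairs completes the proof.

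\section{Proof of Lemma~\ref{lem:prune}}\label{app:prune}
A returned plan has one node over each $z\in Z$. Undoing the rounding of the terms changes each $Q$-value by at most $\eta$, and so does replacing $\widehat M$ by $M$. The plan is therefore $7\eta$-balanced in $M$.

Let $\pi_*$ be a stationary exact equilibrium with value $v_*$. It satisfies \eqref{eq:bal} with $w=v_*$ and $\beta=0$. Round $v_*(s)$ down to $w_*(s)\in\Gamma$. Round $\pi_*(s)$ to a grid profile $\bar\pi_*(s)$ without enlarging the supports; this moves the joint distribution by at most $\eta/H$ in $\ell_1$.

Consider the test for $w_*(s)$ with profile $\bar\pi_*(s)$ and choices $w_{a,s'}=w_*(s')$. It differs from the exact inequalities in five ways: the current promise, the next promises, the mixed actions, the model, and the rounding of terms. Each contributes at most $\eta$. So $w_*(s)$ is supported as long as every $w_*(s')$ is still present. By induction, $\textsc{Prune}(Z,w_*|_Z)$ deletes none of these points and does not fail.

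There are at most $|S||\Gamma|$ deletions. For given $(s,a)$, the rounded sum over $s'$ takes at most $(|S|H/\eta+1)^2$ values. The attainable ones, with witnesses, are found by adding one state $s'$ at a time. The test then enumerates one attainable sum for each $a\in A$, together with a grid profile. For fixed action sets this takes $\operatorname{poly}(|S|,H/\eta)$ operations.

\section{Proof of Lemma~\ref{lem:pinned}}\label{app:pinned}
Suppose that, for each $i$, some state $s_i$ lies in no set pinning player $i$. Some $Z\in\mathcal Z$ contains both $s_1$ and $s_2$, and it would pin neither player. So the labeling in line 8 exists. Each $J_Z$ is nonempty by Lemma~\ref{lem:prune} and \cite{Fink}.

Fix a stationary exact equilibrium $\pi_*$ with value $v_*$. By Lemma~\ref{lem:prune} and the definition of pinning,
\[
|U(s)-v^2_*(s)|\le\Lambda+\eta\qquad\text{for all }s.
\]
So $U$ satisfies the Bellman equation of $\pi_*$ for player 2 in $M$ with error at most $2\Lambda+2\eta$. Passing to $\widehat M$ and to the rounded profile $\bar\pi_*$ of Appendix~\ref{app:prune} adds at most $2\eta$. Hence $\bar\pi_*(s)\in C(s)$ for all $s$.

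For player 2, every profile in $C(s)$ satisfies the inequality of line 10 in $M$ with tolerance $2\Lambda+5\eta$. Iterating it, and using $6\eta\le\Lambda$, gives
\[
v^2(s,\pi)\ge U(s)-H(2\Lambda+5\eta)\ge v^2_*(s)-H(3\Lambda+6\eta)\ge v^2_*(s)-\epsilon .
\]
For player 1, $\bar\pi_*$ is feasible in the \textsc{mdp} of line 11, and its value there is at least $v^1_*-2H\eta$. The value of $\pi$ there is at most $\eta$ smaller, and it changes by at most $H\eta$ on passing to $M$. Thus $v^1(s,\pi)\ge v^1_*(s)-4H\eta\ge v^1_*(s)-\epsilon$.

\section{Proof of Lemma~\ref{lem:test}}\label{app:test}
Run the algorithm for $2N+1$ excursions from state $0$. Guess $M_+$ if, at a majority of these $2N+1$ visits to $0$, it gives $a_+$ conditional probability above $1/2$. Guess $M_-$ otherwise. By (c), the guess is correct whenever there are at most $N$ mistakes.

The two laws of the run, including the algorithm's random choices, are therefore at total variation distance at least $1/3$. By Pinsker's inequality their relative entropy is at least $2/9$. By the chain rule with (a) and (b), it is at most $(2N+1)\nu I$.

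\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}
\emph{Condition (a).} Apart from the common leak, the two laws at $q$ are Bernoulli with parameters $\frac12\pm n|\zeta|$. So $I=O(\zeta^2)$.

\emph{Condition (b).} Follow an excursion until it ends, leaks, or reaches $q$. During this part, each contest is followed by another with probability at most $1/2$, and $h$ is followed by $0$. So this part has expected length at most $3$. It contains a leak with probability at most $3\kappa$, and it reaches $q$ without a leak with probability at most $2^{-q}\le\kappa$.

After either event, each further leak ends the excursion with probability $1/|S|$, and any two visits to $q$ are separated by a leak. The expected number of visits to $q$ is thus at most $4\kappa(|S|+1)$.

\emph{Condition (c).} By symmetry take $\zeta>0$, and omit the constant $1/2$ from all rewards. Given the previous state, action profile and leak indicator, the states $\ell_1,\ell_2$ contribute at most $2\zeta\le\Delta$ in absolute value to the next expected reward. Hence, under any play and any pattern of leaks, the expected reward at each future step lies in $[-2\Delta,2\Delta]$. All future steps together are worth at most $2\Delta/99\le\Delta/49$ in absolute value.

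We show by downward induction on $k$ that, in every exact equilibrium and after every history ending in contest $k$, player 1 claims and player 2 yields. Claiming never lowers the current reward of player 1. Against a claim, the current reward of player 2 is zero either way. It therefore suffices to show that one more claim strictly raises the continuation value of player 1 and strictly lowers that of player 2, whichever equilibrium continuations follow the two action profiles.

At $k=q$, the move to $\ell_1$ or $\ell_2$ without a leak changes these values by $\pm\gamma(1-\kappa)\zeta$, which is at least $4.95\,\gamma\kappa\Delta$ in size. Any other nonzero reward $t$ steps later requires a leak, which has probability at most $t\kappa$. These rewards change the comparison by at most
\[
2\sum_{t\ge1}\gamma^t\,t\kappa\cdot2\Delta=\frac{4\gamma\kappa\Delta}{(1-\gamma)^2}<4.1\,\gamma\kappa\Delta .
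\]

At $k<q$, the rewards at $k+1$ are $(\Delta,0)$ by induction, and those at $h$ are $(\Delta/2,\Delta/2)$. Through transitions without a leak, one more claim changes the next expected rewards by $\pm(1-\kappa)\Delta/8$. Leaks and later steps change the comparison by at most $\kappa\Delta+2\Delta/49$, which is smaller. This completes the induction.

Every exact equilibrium therefore gives player 1 at least $\Delta-\Delta/49$ at state $0$. If the algorithm plays (claim, yield) there with probability $p$, player 1 gets at most $p\Delta+\Delta/49$. Avoiding a mistake requires $p\ge1-\frac2{49}-\frac1{10}>\frac12$.

\end{document}
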